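# A Density Threshold for the Gridless Recovery of Generalized Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many atoms the Beurling LASSO can recover with the dictionary used in [5] for 3D deconvolution: generalized Gaussians of unit height whose position, size and exponent are all free. We consider signed weights and noiseless data with unit frequency cutoff, on a periodic volume of side $L$. The dictionary contains exponents up to a large value $D\le L$, and sizes up to at least $D$. Although there are of order $L^3$ measurements, at most $O(L^3r^2/D^2)$ separated atoms of common size $r\ll D$ and common exponent at least one can be recovered. We then place atoms of exponent $D$ on a randomly jittered grid. When $(\log L)^2\le r\le L^{-\delta}D$ and the grid step is at least $\max(20r,L^\delta)$, the transition from recovery to failure occurs at $L^3r^2/(D^2\log L)$ atoms, up to constants, with or without a missing cone. This can be as few as $L\log^3L$ atoms. In the same random model, penalizing each atom by its mean radius removes the obstruction.

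**Key words.** Beurling LASSO, exact recovery, generalized Gaussians, 3D deconvolution, dual certificates, Riesz products

## 1. Introduction

### 1.1. Observation model and hypotheses

In this paper, we study a 3D image made of atoms
$$G_\theta(x)=\exp\Big(-\frac{|x-m|^d}{2\sigma^d}\Big),\qquad \theta=(m,\sigma,d).$$
Courbot and Colicchio [5] use these atoms in tomographic diffractive microscopy (TDM), because one family then describes both smooth and sharp objects. We call $\sigma$ the *size* and $d$ the *sharpness*. For large $d$, the atom is close to the indicator of a ball of radius $\sigma$, with an edge of width about $\sigma/d$.

The image is periodized on $\mathbb T=(\mathbb R/L\mathbb Z)^3$, so its frequencies lie in $\Lambda=\frac{2\pi}{L}\mathbb Z^3$. The optical transfer function is nonzero exactly on a fixed symmetric subset $\mathcal O$ of the unit ball. We only assume that $\mathcal O$ has nonempty interior, which allows for the missing cone of TDM. The parameter domain is
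$$\mathcal D=\mathbb T\times[\sigma_{\min},\sigma_{\max}]\times[d_{\min},D],\qquad \sigma_{\min},d_{\min}>0,\quad \sigma_{\max}\ge D,\quad D\le L .$$
For a signed measure $\mu$ on $\mathcal D$, the observation $\Phi\mu$ is the filtered version of the periodized image $\int G_\theta\,d\mu(\theta)$. It amounts to the Fourier coefficients on $\mathcal O\cap\Lambda$, whose number is of order $L^3$.

### 1.2. Exact gridless recovery

Let $\mu_0=\sum_{i=1}^Nw_i\delta_{\theta_i}$, with distinct $\theta_i\in\mathcal D$ and nonzero real weights. Without noise, the constrained Beurling LASSO (BLASSO) [5, 6] reads
$$J^*(\mu_0)=\min\big\{J(\mu):\Phi\mu=\Phi\mu_0\big\},\qquad J(\mu)=\int_{\mathcal D}\omega\,d|\mu|. \tag{$\mathcal P$}$$
We say that $\mu_0$ is *recovered* if it is the only minimizer.

The cost in [5] is $\omega=1$. To compare it with other choices, let $U_d$ be a random variable with $\mathbb P(U_d>u)=e^{-u^d/2}$. Then $G_\theta$ is the mean of the indicator of the ball of center $m$ and radius $\sigma U_d$. We fix $\gamma\in[0,2)$ and set
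$$\omega(\theta)=\omega(\sigma,d)=\mathbb E(\sigma U_d)^\gamma ,$$
which is of order $\sigma^\gamma$ for $d\ge1$. Thus $\gamma=0$ is the problem of [5], and $\gamma=1$ charges each atom its mean radius.

### 1.3. Recovery guarantees

For point sources, a separation of a few resolution lengths ensures recovery, however many sources there are [4]. With random frequencies, the number of separated sources that can be recovered is proportional to the number of measurements, up to logarithms [12]. This theory extends to kernels that are not translation invariant [2, 10].

The closest work is that of Giard, De Castro and Marteau [8], on Gaussians with unknown diagonal covariances. They normalize the atoms, and their separation condition depends on the number of components and on the range of variances. Normalized generalized Gaussians of unknown width also appear in [9], which studies nonconvex least squares.

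These works give sufficient conditions for success. To our knowledge, none determines how many atoms can be recovered when size and sharpness are free. The algorithms of [5] are designed to find a minimizer, which leaves open whether this minimizer is the object.

### 1.4. This paper

We show that the large sharp atoms of the dictionary limit the density of small atoms that can be recovered, even when the object contains no large atom. Section 2 gives a deterministic bound. Section 3 finds the exact order of the threshold in a random model. The main proofs are in the appendices.

For atoms of size $r$, the relevant ratio is
$$Q=(D/r)^{1-\gamma}.$$
We write $s=|\xi|$ and $\varepsilon_i=\operatorname{sign}w_i$. For $x\in\mathbb T$, $|x|$ is the distance to the origin. The Fourier transform of $G_{(0,\sigma,d)}$ is $g_{\sigma,d}(s)$, and $g_\sigma=g_{\sigma,D}$. The positive constants $c,C$ may change from line to line.

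## 2. Bounding the number of recovered atoms

We first recall the role of certificates, and then derive the bound.

### 2.1. Certificates

A *certificate* is a function
$$\eta(m,\sigma,d)=\sum_{\xi\in\mathcal O\cap\Lambda}p_\xi\,g_{\sigma,d}(s)\,e^{i\xi\cdot m},\qquad p_{-\xi}=\overline{p_\xi}. \tag{2.1}$$
Equivalently, $\eta(\theta)=\int_{\mathbb R^3}p\,G_\theta$, where $p(x)=\sum p_\xi e^{i\xi\cdot x}$. It is *admissible* if $|\eta|\le\omega$ on $\mathcal D$. Duality of norms in the finite-dimensional range of $\Phi$ gives
$$J^*(\mu_0)=\max_{\eta\text{ admissible}}\ \sum_iw_i\,\eta(\theta_i). \tag{2.2}$$
Hence $\mu_0$ is a minimizer if and only if some admissible $\eta$ satisfies $\eta(\theta_i)=\varepsilon_i\omega(\theta_i)$ for all $i$. This property depends only on the support and the signs. If moreover $|\eta|<\omega$ elsewhere and the $\Phi\delta_{\theta_i}$ are independent, then $\mu_0$ is recovered.

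The classical subordination formula gives the largest sharpness a special role.

**Lemma 2.1.** *If $d<D$, there is a random size $\sigma'>0$, having a density, such that $G_{(m,\sigma,d)}=\mathbb E\,G_{(m,\sigma',D)}$ and $\omega(\sigma,d)=\mathbb E\,\omega(\sigma',D)$.*

*Proof.* For $\alpha=d/D$, there is a positive stable variable $S$, having a density, with $\mathbb Ee^{-uS}=e^{-u^\alpha}$ [7, Sec. XIII.6]. Take $u=|x-m|^D/(2^{1/\alpha}\sigma^D)$ and $2\sigma'^D=2^{1/\alpha}\sigma^D/S$. For $\gamma>0$, the cost $\omega=\gamma\int_0^\infty t^{\gamma-1}e^{-t^d/2\sigma^d}dt$ is linear in the profile of the atom. For $\gamma=0$ it is constant. ∎

If all sizes were allowed, an atom with $d<D$ could therefore be replaced by sharper ones at no cost. For this reason, our recovery result concerns atoms of sharpness $D$, which we call *beads*.

### 2.2. A deterministic bound

**Proposition 2.2** (Density bound). *There are absolute constants $c_0\in(0,\frac12]$, $D_0$ and $C$ such that the following holds for $D\ge D_0$.*

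*(i) Suppose that $\theta_i=(m_i,r,d)$, with $r\le c_0D$, $d\ge1$ and $|m_i-m_j|\ge1$ for $i\ne j$. Then*
$$J^*(\mu_0)\le C\,\omega(r,d)\,L^{3/2}\|w\|_2/Q .$$
*If $\mu_0$ is a minimizer of $(\mathcal P)$, then $N\le CL^3/Q^2$.*

*(ii) Suppose only that $\theta_i=(m_i,\sigma_i,d_i)$, with $\sigma_i\le c_0D$ and $d_i\ge1$. If $\sum_i\pm\delta_{\theta_i}$ is a minimizer for every choice of signs, then*
$$\sum_i(D/\sigma_i)^{2-2\gamma}\le CL^3 .$$

The proof is in Appendix A. An atom of size and sharpness of order $D$ has an edge as thin as the resolution. Near the cutoff, its Fourier transform is of order $D$, against $O(r)$ for a small atom. Admissibility on the large atoms thus bounds the energy of $p$, and each small atom uses a share of that energy.

For $\gamma=0$, it follows that a cubic lattice of such atoms with step $1\le\ell\le c(D/r)^{2/3}$ is never recovered, whatever the weights. So no separation depending only on the resolution and on the size of the true atoms can guarantee recovery.

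## 3. The threshold for randomly placed beads

### 3.1. Motivation and model

We now ask whether Proposition 2.2 describes the true limit. For random beads it does, up to one logarithm, and this logarithm belongs to the threshold.

Divide $\mathbb T$ into $N=(L/\ell)^3$ cubes of side $\ell$ and centers $z_i$. Fix a smooth probability density $\varphi$ on $\mathbb R^3$ supported in $[-\frac14,\frac14]^3$. Draw independent $X_i$ with this density, and set
$$m_i=z_i+\ell X_i,\qquad \theta_i=(m_i,r,D).$$
The weights are arbitrary, but are fixed before the draw. They may all be positive. We assume $r\ge\sigma_{\min}$ and, for some fixed $\delta\in(0,1)$,
$$(\log L)^2\le r\le L^{-\delta}D,\qquad \ell\ge\max(20r,L^\delta). \tag{3.1}$$
In particular, the centers are at least $\ell/2\ge10r$ apart.

### 3.2. Recovery and failure

**Theorem 3.1** (Order of the threshold). *Assume (3.1), and let*
$$N^*=\frac{L^3}{\log L}\Big(\frac rD\Big)^{2-2\gamma}.$$
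*There are constants $c_1,C_1,C,L_0>0$, depending only on $\delta,\gamma,\varphi,\mathcal O$, such that for $L\ge L_0$:*

*(i) If $N\le c_1N^*$, then $\mu_0$ is recovered with probability at least $1-C/L$.*

*(ii) If $N\ge C_1N^*$, then with probability at least $1-CL^{-\delta/8}$, $\mu_0$ is not a minimizer of $(\mathcal P)$. If all the $|w_i|$ are equal, then $J^*(\mu_0)\le\frac12J(\mu_0)$ on the same event.*

Part (i) is proved in Appendix C. It follows the interpolation scheme of [4], with a concentration and covering argument as in [12]. The difference is that the interpolation kernel propagates like a wave in the size variable. For $\gamma=0$, its bound does not improve between the sizes $2r$ and $D$, so the contributions of distant beads have to cancel.

Part (ii) is proved in Appendix D. We synthesize the data with large atoms, and then use the redundancy of their sizes to lower the cost by a factor $\sqrt{\log L}$. The tool is a Riesz product, borrowed from lacunary Fourier series [14, Ch. V]. A similar gain is known for Gaussian matrices as the $\ell_1$-quotient property [13], whereas our dictionary is deterministic.

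### 3.3. Consequences

- **Few atoms are recovered.** For $\gamma=0$, both sides of the transition are compatible with (3.1) when, for instance, $r\le D^{2/5}$ and $D\ge L^{5\delta/2}$. With $D=L$ and $r=(\log L)^2$, we get $N^*=L\log^3L$. Failure then starts when neighboring beads are about $L^{2/3}/\log L$ resolution lengths apart.
- **The large atoms cause the failure.** If the dictionary is reduced to $d=D$ and $\sigma\le2r$, then under (3.1) and for large $L$ every family of $\ell/2$-separated beads is recovered. This is shown by the first three steps of Appendix C.
- **A residual tolerance does not restore the lost mass.** Suppose the constraint is $\|y-\Phi\mu\|_2\le e$ and $\mu_0$ is feasible. Every solution then costs at most $J^*(\mu_0)$, so the cost bounds above still apply.
- **Weighting by the radius is enough.** For $1\le\gamma<2$ and large $L$, (3.1) implies $N\le L^{3-3\delta}\le c_1N^*$, so part (i) always applies. No smaller exponent has this property: take $D=L$, $r=(\log L)^2$ and $\ell\asymp L^\delta$ with $3\delta<2-2\gamma$.

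## 4. Discussion

In this paper, we determined the order of the recovery threshold for the dictionary of [5] on jittered grids. With unit-height atoms, the recoverable density decreases as the inverse square of the largest sharpness allowed. The missing cone affects only the constants. Dividing each atom by its mean radius removes the effect in this model, and leaves a problem of the usual BLASSO form.

The results are asymptotic and their constants are not explicit, so they do not predict the outcome of the small experiments of [5]. They do not cover a positivity constraint. We also leave open the exact constant of the transition, and the separation needed to recover every configuration.

## Appendix A. Proof of the density bound

In this appendix, we prove Proposition 2.2. Write $U=U_D=(2v)^{1/D}$, where $v$ is a standard exponential variable. Since $|U-1|\le D^{-1}|\log2v|\max(1,2v)$, we have
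$$\mathbb E|U-1|^n\le C_nD^{-n}\qquad(n\ge0). \tag{A.1}$$

*First step: spectra of the atoms.* Let $B(u)=4\pi(\sin u-u\cos u)/u^3$ be the Fourier transform of the unit ball, so that
$$g_{\sigma,d}(s)=\mathbb E\big[(\sigma U_d)^3B(\sigma U_ds)\big].$$
As $|B(u)|\le C(1+u)^{-2}$, for $d\geq 1$ we get
$$|g_{\sigma,d}(s)|\le \frac{C\sigma^3\,\mathbb E\max(U_d,U_d^3)}{(1+\sigma s)^2}\le\frac{C\sigma^3}{(1+\sigma s)^2}. \tag{A.2}$$
Set $\sigma_0=c_0D$ and $W(s)=\int_1^2g_{\sigma_0t}(s)^2dt$. We claim that, for $c_0$ small and $D$ large,
$$W(s)\ge c\,\sigma_0^6(1+\sigma_0s)^{-4}\qquad(0\le s\le1). \tag{A.3}$$
The function $u\mapsto(1+u)^4\int_1^2t^6B(tu)^2dt$ is continuous and positive on $[0,\infty)$, with a positive limit at infinity. It is thus bounded below. Next,
$$|\partial_t(t^3B(ts))|=4\pi t^2\Big|\frac{\sin ts}{ts}\Big|\le\frac{8\pi t^2}{1+ts},$$
so (A.1) gives $|g_\sigma(s)-\sigma^3B(\sigma s)|\le C\sigma^3/(D(1+\sigma s))$. By the triangle inequality,
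$$W(s)^{1/2}\ge\frac{\sigma_0^3}{(1+\sigma_0s)^2}\Big(c-C\,\frac{1+\sigma_0}{D}\Big),$$
with $c,C$ independent of $c_0$. This proves (A.3).

For later use, we also take $c_0$ and $1/D_0$ small enough that $(1+4\sigma_0)\mathbb E|U-1|\le\frac12$. Combining (A.2) and (A.3),
$$g_{r,d}(s)^2\le C(r/\sigma_0)^2\,W(s)\qquad(r\le\sigma_0,\ d\ge1,\ s\le1). \tag{A.4}$$

*Second step: energy of a certificate.* The domain contains an atom of size at most $\sigma_0$, so it contains $\mathbb T\times[\sigma_0,2\sigma_0]\times\{D\}$. For an admissible $\eta$, averaging $\eta^2$ over this set gives $\sum|p_\xi|^2W(s)\le\omega(2\sigma_0,D)^2$. Hence, for any numbers $F_\xi$,
$$\Big|\sum_\xi p_\xi F_\xi\Big|\le\omega(2\sigma_0,D)\Big(\sum_{\xi\in\Lambda,\ s\le1}\frac{|F_\xi|^2}{W(s)}\Big)^{1/2}. \tag{A.5}$$

We also need the large sieve inequality (see [11] for dimension one). If $\nu\ge1/L$ and the $m_i$ are $1/\nu$-separated, then
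$$\sum_{\xi\in\Lambda,\ s\le\nu}\Big|\sum_iw_ie^{i\xi\cdot m_i}\Big|^2\le C(\nu L)^3\|w\|_2^2. \tag{A.6}$$
To see this, majorize the indicator of $\{s\le\nu\}$ by a dilate of a fixed smooth bump and apply Poisson summation. The resulting quadratic form has entries at most $C(\nu L)^3\sum_{n\in\mathbb Z^3}(1+\nu\|m_i-m_j+Ln\|_2)^{-4}$. By separation, its row sums are at most $C(\nu L)^3$.

*Third step: conclusion.* For (i), take $F_\xi=g_{r,d}(s)\sum_iw_ie^{i\xi\cdot m_i}$. By (2.2) and (A.4)–(A.6),
$$J^*(\mu_0)\le C\sigma_0^{\gamma-1}rL^{3/2}\|w\|_2,$$
which is the first claim. If $\mu_0$ is a minimizer, so is $\sum\varepsilon_i\delta_{\theta_i}$. This gives $N\le CL^{3/2}\sqrt N/Q$, which is the second claim.

For (ii), take $w_i=\pm\sigma_i^{\gamma-2}$ and $F_\xi=\sum_iw_ig_{\sigma_i,d_i}(s)e^{i\xi\cdot m_i}$. Let $T=\sum_i\sigma_i^{2\gamma-2}$. For every choice of signs, $J^*(\mu_0)=J(\mu_0)\ge cT$. Squaring (A.5), averaging over the signs and using (A.4) gives $T^2\le C\sigma_0^{2\gamma-2}L^3T$. ∎

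## Appendix B. Wave kernels

For $x\in\mathbb T$ and $t\in\mathbb R$, let
$$V_\psi(x,t)=L^{-3}\sum_{\xi\in\Lambda}\psi(\xi)\,e^{its}e^{i\xi\cdot x}.$$

**Lemma B.1.** *Let $L\ge1$ and $\psi\in C_c^\infty(\mathbb R^3\setminus\{0\})$. Then*
$$|V_\psi|\le C,\qquad |V_\psi(x,t)|\le\frac{C(1+|t|/L)^3}{1+|x|+|t|},$$
*and for $|x|\ge|t|$ and every $M$,*
$$|V_\psi(x,t)|\le C_M(1+|x|-|t|)^{-M}.$$
*The same bounds hold with $\cos ts$ in place of $e^{its}$ if $\psi(\xi)=b(s)$, where $b\in C_c^\infty(\mathbb R)$ is even. The constants are uniform over symbols with a fixed support and bounded derivatives of each order.*

*Proof.* The first bound follows by counting frequencies. For the others, consider the corresponding integral $I(y,t)$ over $\mathbb R^3$. It satisfies the classical estimate
$$|I(y,t)|\le C_M(1+|y|+|t|)^{-1}\big(1+\big||y|-|t|\big|\big)^{-M}. \tag{B.1}$$

In the first case, for $|y|\ge1$, stationary phase [3, Ch. VIII] writes the angular integral as $|y|^{-1}\sum_\pm e^{\pm is|y|}h_\pm(s,y)$, where all $s$-derivatives of $h_\pm$ are bounded. Integration by parts in $s$ then gives (B.1). For $|y|\le1$, one integrates by parts directly.

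In the radial case, $I=\pi\,(h(|y|+t)+h(|y|-t))/|y|$, where $h(u)=\int_{\mathbb R}s\,b(s)\sin(su)\,ds$ is an odd Schwartz function. This gives (B.1), using the mean value theorem when $|y|\le1$.

By Poisson summation, $V_\psi(x,t)$ is $(2\pi)^{-3}$ times the sum of $I(y,t)$ over the representatives $y$ of $x$. All of them satisfy $|y|\ge|x|$. At most $C(1+|t|/L)^3$ of them satisfy $|y|\le2|t|+L$, and over the others the last factor of (B.1) sums to $O(L^{-M})$ for $M\ge4$. Since $|x|\le L$, both bounds follow. ∎

*Conventions for Appendices C and D.* We assume (3.1) and rescale $\omega$ so that $\omega(\sigma,D)=(\sigma/r)^\gamma$. A quantity is *negligible* if it is $O(L^{-M})$ for every $M$. All limits are taken as $L\to\infty$, uniformly under (3.1). Note that $D,\ell\ge L^\delta$ and $N\le L^3$. Finally, we write
$$g_\sigma(s)=-\frac{4\pi\sigma}{s^2}a_\sigma(s),\qquad a_\sigma(s)=\mathbb E\Big[U\cos(\sigma Us)-\frac{\sin(\sigma Us)}{\sigma s}\Big]. \tag{B.2}$$

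## Appendix C. Recovery below the threshold

In this appendix, we prove Theorem 3.1(i). We control a certificate on the slice $d=D$ for all $\sigma>0$, and conclude with Lemma 2.1.

Fix a smooth even function $\chi\ge0$, compactly supported in the interior of $\mathcal O\setminus\{0\}$, with $(2\pi)^{-3}\int\chi=2$. Let
$$q_0=\cos rs,\qquad q_j=i\xi_j\cos rs\quad(j=1,2,3),\qquad q_4=s\sin rs,$$
and define the real kernels
$$K^\alpha(x,\sigma)=(\sigma/r)^{1-\gamma}L^{-3}\sum_{\xi\in\Lambda}\chi(\xi)\,q_\alpha(\xi)\,a_\sigma(s)\,e^{i\xi\cdot x}.$$
By (2.1) and (B.2), every real combination of the $K^\alpha(m-m_i,\sigma)$ equals $\eta/\omega$ on the slice $d=D$, for some certificate $\eta$.

*First step: bounds on the kernels.* We show that:

- **(K1)** For $\sigma\ge2r$, $\ |K^\alpha|\le C_Mr^{-1}(1+\sigma/D)^{-M}$.
- **(K2)** For $\sigma\le2r$, $\ |K^\alpha|\le C(1+|x|+|\sigma-r|)^{-1}+o(1)$.
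- **(K3)** For $\sigma\le2r$ and $|x|\ge\ell/4$, $K^\alpha$ is negligible. So are its derivatives of order at most two, if also $\sigma\ge1$.

Let $\rho$ be the density of $U$. By induction, $(u^n\rho)^{(j)}$ equals $u^{n-j}\rho$ times a polynomial of degree $j$ in $u^D/2$, with coefficients $O(D^j)$. Hölder's inequality and (A.1) then give, for $n\in\{0,1\}$ and $D$ large in terms of $j$,
$$\int|(u^n\rho)^{(j)}|\,|u-1|^M\,du\le C_{j,M}D^{j-M}. \tag{C.1}$$
Expand $q_\alpha a_\sigma$ in exponentials and integrate by parts $j$ times in $u$. This writes $K^\alpha$ as a bounded number of terms
$$(\sigma/r)^{1-\gamma}\,\sigma^{n-1-j}\int(u^n\rho)^{(j)}(u)\,V_\psi(x,\pm\sigma u\pm r)\,du, \tag{C.2}$$
with $n\in\{0,1\}$ and fixed symbols $\psi\in C_c^\infty(\mathbb R^3\setminus\{0\})$. The same computation with $j=0,1$ gives
$$|a_\sigma(s)|\le C\min(1,D/\sigma)\qquad(\sigma\ge1,\ \xi\in\operatorname{supp}\chi). \tag{C.3}$$

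Let $\sigma\ge2r$. For $|u-1|\le\frac14$, the times in (C.2) have modulus between $\sigma/4$ and $2\sigma$, so $|V_\psi|\le C(1+\sigma/D)^3/\sigma$. For the other $u$, use $|V_\psi|\le C$ and (C.1) with $M=1$. We obtain
$$|K^\alpha|\le C_jr^{-1}(1+\sigma/D)^3(D/\sigma)^j .$$
Taking $j=0$ for $\sigma\le D$, and $j=M+3$ otherwise, proves (K1).

Let $1\le\sigma\le2r$, and take $j=0$. The range $|u-1|>\frac14$ is negligible. In the other range, the times $\pm(\sigma u+r)$ give $|V_\psi|\le C/r$, and the times $\pm(\sigma u-r)$ give
$$|V_\psi|\le C\,\frac{1+\sigma|u-1|}{1+|x|+|\sigma-r|}.$$
The numerator has a bounded integral against $u^n\rho$, by (A.1). This proves (K2) for $\sigma\ge r/2$. For $1\le\sigma\le r/2$, it gives $|K^\alpha|\le C\max(1,r^{\gamma-1})/r=o(1)$.

If moreover $|x|\ge\ell/4$, all these times have modulus at most $3.5r\le0.7|x|$. The last bound of Lemma B.1 then gives (K3). Differentiation only changes $\psi$ and inserts powers of $u$ and $1/\sigma$.

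Finally, let $\sigma\le1$. The symbols $\sigma^{-2}\chi a_\sigma=-\chi s^2\,\mathbb E[U^3B(\sigma Us)]/4\pi$ have uniformly bounded derivatives. Lemma B.1 at times $\pm r$ gives $|K^\alpha|\le Cr^{\gamma-2}=o(1)$, and also (K3).

*Second step: interpolation.* Define
$$k(x,t)=\tfrac12(2\pi)^{-3}\int\chi(\xi)\cos(ts)\cos(\xi\cdot x)\,d\xi .$$
Then $k(0)=1$ and $\nabla k(0)=0$. Since $\chi>0$ on an open set, $\nabla^2k(0)$ is negative definite and $|k|<1$ away from the origin.

For bounded $t$ and $\xi\in\operatorname{supp}\chi$, (A.1) gives
$$a_{r+t}(s)=\cos((r+t)s)+O(r/D+1/r),$$
and likewise for the $t$-derivatives. In the product with $q_\alpha$, the terms of phase $(2r+t)s$ contribute $O(1/r)$, by Lemma B.1. The other terms are Riemann sums. Hence
$$K^\alpha(x,r+t)\longrightarrow\partial_\alpha k(x,t)\quad\text{locally in }C^2,$$
where $\partial_0$ is the identity, $\partial_j=\partial_{x_j}$ and $\partial_4=\partial_t$.

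The $5\times5$ matrix of values and gradients of the $K^\alpha$ at $(0,r)$ therefore tends to the invertible matrix $\operatorname{diag}(1,\nabla^2k(0))$. So there is a deterministic combination $K$ of the $K^\alpha$, with coefficients tending to $(1,0,0,0,0)$, such that $K(0,r)=1$ and $\nabla K(0,r)=0$. Set
$$f_0(m,\sigma)=\sum_i\varepsilon_iK(m-m_i,\sigma).$$

We seek a combination $f$ of the $5N$ functions $K^\alpha(m-m_i,\sigma)$ with
$$f(m_i,r)=\varepsilon_i,\qquad\nabla f(m_i,r)=0\qquad(1\le i\le N).$$
By (K3), the off-diagonal blocks of this system are negligible. The system is thus invertible, with inverse bounded in the $\ell_\infty$ norm, and the coefficients of $f-f_0$ are negligible. By (K1) and (K2), $f-f_0$ is negligible on $\mathbb T\times(0,\infty)$. Invertibility also shows that certificates take arbitrary values at the $\theta_i$, so the $\Phi\delta_{\theta_i}$ are independent.

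*Third step: sizes $\sigma\le2r$.* At most one center $m_i$ satisfies $|m-m_i|<\ell/4$, and the other centers contribute negligibly. By (K2), there is a constant $R$ such that $|f|\le\frac34$ outside the balls of radius $R$ around the points $(m_i,r)$.

In these balls, $\varepsilon_if$ tends to a translate of $k$ in $C^2$. On a small fixed neighborhood of $(m_i,r)$, it is therefore positive and strictly concave, with maximum $1$ at that point. On the rest of the ball, $|f|\le1-c$. Thus $|f|<1$ for $\sigma\le2r$, except at the beads. So far, only the separation of the centers has been used.

*Fourth step: sizes $\sigma\ge2r$.* For $\sigma\ge L^2$, $f$ is negligible by (K1). Fix $(m,\sigma)$ with $2r\le\sigma\le L^2$. The terms of $f_0(m,\sigma)$ are independent and bounded by $C/r$. Their means are negligible, because averaging inserts the factor $\widehat\varphi(\ell\xi)$, and $\chi$ vanishes near the origin.

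The densities of the $m_i$ sum to at most $\|\varphi\|_\infty\ell^{-3}$. Parseval's identity and (C.3) give
$$\sum_i\mathbb E\,K(m-m_i,\sigma)^2\le C\ell^{-3}(\sigma/r)^{2-2\gamma}\min(1,D/\sigma)^2\le C\ell^{-3}(1+Q^2).$$
The hypothesis $N\le c_1N^*$ means that $Q^2/\ell^3\le c_1/\log L$.

Bernstein's inequality [1, Sec. 2.8] states that a sum of independent centered variables, bounded by $\beta$ and of total variance $v$, exceeds $t$ in modulus with probability at most $2\exp(-t^2/(2v+2\beta t/3))$. Therefore, for $c_1$ small and $L$ large,
$$\mathbb P\big(|f_0(m,\sigma)|>\tfrac12\big)\le2\exp\Big(-\frac{c}{c_1/\log L+\ell^{-3}+r^{-1}}\Big)\le L^{-30}.$$
On $\mathbb T\times[2r,L^2]$, the function $f_0$ is $CL^5$-Lipschitz. A net of mesh $L^{-6}$ has $O(L^{29})$ points. With probability at least $1-C/L$, we thus have $|f|\le\frac34$ for all $\sigma\ge2r$.

*Conclusion.* On this event, the certificate $\eta$ associated with $f$ satisfies $|\eta|<\omega$ on the slice $d=D$, except at the beads. For $d<D$, Lemma 2.1 gives
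$$|\eta(m,\sigma,d)|\le\mathbb E|\eta(m,\sigma',D)|<\mathbb E\,\omega(\sigma',D)=\omega(\sigma,d),$$
since $\sigma'\ne r$ almost surely. By section 2.1, $\mu_0$ is recovered. ∎

## Appendix D. Failure above the threshold

In this last appendix, we prove Theorem 3.1(ii). Assume $N\ge N^*$, that is, $\ell^3\le Q^2\log L$. We show that, with probability at least $1-CL^{-\delta/8}$, every admissible certificate satisfies
$$\sum_i\varepsilon_i\eta(\theta_i)\le\frac{CN\ell^{3/2}}{Q\sqrt{\log L}}=CN\sqrt{N^*/N}. \tag{D.1}$$
For $C_1$ large, the right side is at most $N/2$, and both claims follow from section 2.1.

Let $\Theta=\mathbb T\times[\sigma_0,2\sigma_0]$, seen as a part of the slice $d=D$. Integrals, norms and inner products on $\Theta$ and $\Theta^2$ refer to the uniform probability measure.

*First step: synthesizing a bead with large atoms.* Fix a smooth probability density $\zeta$ supported in $[1,2]$, and set
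$$A(s)=\int\zeta(t)\,a_{\sigma_0t}(s)\cos(\sigma_0ts)\,dt,\qquad A_0(s)=\tfrac12\int\zeta(t)\,\mathbb E\big[U\cos(\sigma_0ts(U-1))\big]dt .$$
Expanding the product of cosines in $A$, and integrating the term of phase $\sigma_0ts(U+1)$ by parts in $t$, gives $|A-A_0|\le C/(\sigma_0s)$.

The function $A_0$ is even, and its derivatives are bounded by (A.1). By our choice of $c_0$, we have $A_0\ge\frac14$ on $[-2,2]$. So there is an even function $b$, supported in $[-2,2]$ and with uniformly bounded derivatives of each order, such that $bA_0=1$ on $[-1,1]$. Define on $\Theta$
$$\kappa(x,\sigma)=\frac{\sigma_0}{\sigma}\,\zeta\Big(\frac\sigma{\sigma_0}\Big)L^{-3}\sum_{\xi\in\Lambda}b(s)\cos(rs)\cos(\sigma s)\,e^{i\xi\cdot x}.$$
Lemma B.1 at times $\sigma\pm r$ gives $|\kappa|\le C/D$. By orthogonality and (B.2),
$$\frac{rL^3}{\sigma_0}\big\langle\eta,\kappa(\cdot-m_i,\cdot)\big\rangle=\sum_\xi p_\xi\,\tilde g(s)\,e^{i\xi\cdot m_i},\qquad \tilde g(s)=-\frac{4\pi r}{s^2}\,b(s)A(s)\cos rs ,$$
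where $\tilde g$ is extended by continuity at $0$.

We claim that
$$\frac{|\tilde g(s)-g_r(s)|^2}{W(s)}\le C\Big(\frac r{\sigma_0}\Big)^2\Big(\frac rD+\frac1{1+rs}\Big)^2\qquad(s\le1). \tag{D.2}$$
For $s\ge1/\sigma_0$, this follows from (A.3) and the bounds
$$|bA-1|\le\frac C{\sigma_0s},\qquad |a_r(s)-\cos rs|\le C\Big(\frac rD+\frac1{1+rs}\Big).$$
For $s\le1/\sigma_0$, (A.2) shows that $\tilde g$ and $g_r$ are both $O(r\sigma_0^2)$, while $W\ge c\sigma_0^6$ and $rs\le1$. This proves (D.2).

Apply (A.5) with $F_\xi=(g_r-\tilde g)(s)\sum_i\varepsilon_ie^{i\xi\cdot m_i}$. Split the sum at $s=r^{-1/2}$, and use (A.6) with $\nu=r^{-1/2}$ and with $\nu=1$. Replacing $g_r$ by $\tilde g$ thus causes an error of at most
$$CQ^{-1}L^{3/2}\sqrt N\,\big(r/D+r^{-1/2}\big).$$

Now set
$$Z_i(m,\sigma)=\ell^{3/2}\varepsilon_i\,\kappa(m-m_i,\sigma),\qquad Z=\sum_iZ_i,\qquad u=(2\sigma_0/r)^{-\gamma}\,\eta|_\Theta .$$
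Since $L^{3/2}\sqrt N=L^3\ell^{-3/2}=N\ell^{3/2}$, we have shown that
$$\sum_i\varepsilon_i\eta(\theta_i)\le\frac{CN\ell^{3/2}}{Q}\Big(|\langle u,Z\rangle|+\frac1{\log L}\Big). \tag{D.3}$$
Here $|u|\le1$, and $u$ belongs to the space $\mathcal H$ of restrictions of certificates to $\Theta$. This space is deterministic and has dimension at most $CL^3$.

*Second step: mean and covariance of $Z$.* Let $\varphi_i$ be the density of $m_i$. These densities have disjoint supports, so $\sum_i\varepsilon_i\varphi_i$ has mean square $O(\ell^{-6})$ on $\mathbb T$. Convolution by $\kappa(\cdot,\sigma)$ is a bounded Fourier multiplier. Hence
$$\|\mathbb EZ\|_2\le C\ell^{-3/2}. \tag{D.4}$$

Let $Y_i=Z_i-\mathbb EZ_i$ and $Y=\sum_iY_i$, and set $\Gamma_i(\theta,\theta')=\mathbb E\,Y_i(\theta)Y_i(\theta')$. Write $\preceq$ for the positive semidefinite order on kernels. A covariance is dominated by the second moment, and $\ell^3\sum_i\varphi_i\le\|\varphi\|_\infty$. Therefore
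$$\sum_i\Gamma_i\preceq\Gamma,\qquad \Gamma(\theta,\theta')=\|\varphi\|_\infty\int_{\mathbb T}\kappa(m-x,\sigma)\,\kappa(m'-x,\sigma')\,dx, \tag{D.5}$$
where $dx$ is Lebesgue measure. Up to a bounded factor depending on $(\sigma,\sigma')$, the kernel $\Gamma$ equals
$$L^{-3}\sum_\xi b(s)^2\cos^2(rs)\cos(\sigma s)\cos(\sigma's)\,e^{i\xi\cdot(m-m')}.$$
So $|\Gamma|\le C_\Gamma$ for some constant $C_\Gamma\ge1$. For each $(\sigma,\sigma')$, its mean square in $(m,m')$ is at most $CL^{-3}$.

If $|\sigma-\sigma'|\ge4\sqrt{rD}$, the product of cosines is an average of terms $\cos ts$ with $2\sqrt{rD}\le|t|\le CL$. Lemma B.1 then gives $|\Gamma|\le C/\sqrt{rD}$. The other pairs $(\sigma,\sigma')$ have measure at most $C\sqrt{r/D}$. Consequently,
$$\|\Gamma\|_2^2\le CL^{-3},\qquad\|\Gamma\|_4^4\le CL^{-3-\delta/2}. \tag{D.6}$$

*Third step: the Riesz product.* Define $\tau>0$ by $e^{C_\Gamma\tau^2}=L^{\delta/8}$, and let
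$$\Pi=\prod_i(1+\tau Y_i),\qquad F=\Pi-1-\tau Y .$$
Since $\ell^3\le Q^2\log L$ and $Q\le D/r$,
$$\tau|Y_i|\le C\tau\ell^{3/2}/D\le C(\log L)/r\longrightarrow0 .$$
Thus $\Pi\ge0$ for large $L$. By independence, $\mathbb E\Pi=1$.

Products of the $Y_i$ over distinct index sets are uncorrelated. By Schur's theorem, pointwise products of positive semidefinite kernels are positive semidefinite. Together with (D.5), these facts give
$$\mathbb E\,F(\theta)F(\theta')=\sum_{j\ge2}\tau^{2j}\sum_{|I|=j}\ \prod_{i\in I}\Gamma_i\ \preceq\ \sum_{j\ge2}\frac{\tau^{2j}}{j!}\Big(\sum_i\Gamma_i\Big)^j\ \preceq\ \sum_{j\ge2}\frac{\tau^{2j}}{j!}\,\Gamma^j ,$$
where products and powers are pointwise.

Let $P$ be the orthogonal projector onto $\mathcal H$. Its kernel is positive semidefinite, and has norm $(\dim\mathcal H)^{1/2}\le CL^{3/2}$ in $L^2(\Theta^2)$. By the Cauchy–Schwarz inequality and (D.6),
$$\mathbb E\|PF\|_2^2\le\sum_{j\ge2}\frac{\tau^{2j}}{j!}\iint P\,\Gamma^j\le CL^{3/2}\,\|\Gamma\|_4^2\,e^{C_\Gamma\tau^2}\le CL^{-\delta/8}.$$
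The same comparison for $\Pi-1$, with the sum starting at $j=1$, gives
$$\mathbb E\Big(\int\Pi-1\Big)^2\le e^{C_\Gamma\tau^2}\|\Gamma\|_2\le C/L .$$
By Markov's inequality, we have $\|PF\|_2\le1$ and $\int\Pi\le2$ with probability at least $1-CL^{-\delta/8}$.

On this event, every $u\in\mathcal H$ with $|u|\le1$ satisfies
$$\tau|\langle u,Y\rangle|\le|\langle u,\Pi\rangle|+|\langle u,1\rangle|+|\langle u,PF\rangle|\le4 .$$
With (D.4), this yields $|\langle u,Z\rangle|\le C/\sqrt{\log L}$. Inserting this bound in (D.3) proves (D.1). ∎
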